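# The Price of a Supplied Observation in Positive-Data Learning of Multiple Context-Free Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuriyama proved that multiple context-free languages of fan-out at most $f$ can be identified from positive data if they are tuple-substitutable under a supplied finite-monoid observation. For a single-spine presentation $G$ and an observation with $m$ values, he bounded the characteristic data by $O_f(m^{3f}|G|^3)$. We study how the data must grow with $m$ when $f$ and the alphabet are fixed. Each of our lower bounds holds for every learner, on one fixed target under a worst-case observation.

For single-spine presentations we improve the bound to $O(m^{2f}|G|^2)$ and prove that the exponent $2f$ is optimal. If only recursive rules must obey the single-spine restriction, the optimal exponent is $3f$. If examples are counted instead of letters, $O(m^{2f})$ examples suffice for every fixed target, whatever its rule rank. This exponent is also optimal.

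For unrestricted presentations, fan-out one is exceptional. One fixed context-free language, substitutable under every observation, can require an example of length $2^{\Omega(m/\log^4 m)}$, whereas $2^{O(m)}$ data suffice for every fixed context-free target. For $f\ge2$, every fixed target has data polynomial in $m$, with a degree that may depend on the target.

**Keywords.** grammatical inference, multiple context-free grammars, positive data, finite observations, characteristic samples, lower bounds, rational index

## 1 Introduction

In Gold's model of learning from positive examples [4], a learner must exclude the competing sublanguages of its target without ever seeing a counterexample [1]. Substitutability makes this possible for context-free languages [3] and multiple context-free languages [13]. Kuriyama [7] relaxes substitutability by means of an *observation*, a homomorphism $h:\Sigma^*\to M$ into a finite monoid. Two tuples that share a context need be interchangeable only if $h$ fails to distinguish them. A finer observation admits more targets, but it also gives each target more competitors.

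This paper asks: *how much positive data does it cost to hand the learner an observation with $m$ values?* The bound $O_f(m^{3f}|G|^3)$ of [7, Theorem 6.18] covers single-spine presentations, and no lower bound in $m$ accompanies it. The lower bounds in [7] either withhold the observation or let the grammar grow. We keep the target fixed and let the supplied observation vary.

**Main results: the cost of observation size.** Table 1 summarizes the results. An upper bound holds for each fixed target of the indicated kind and every observation under which it is substitutable. Its constants may depend on the target. A lower bound holds for one fixed target, a suitable observation with at most $m$ values, and every learner. The lower bounds use alphabets of $2f$, $4f$ or ten letters.

*Table 1: Worst-case characteristic data for a fixed target.*

| Targets | Number of examples | Total length |
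|---|---|---|
| single-spine | $\Theta(m^f)$ | $\Theta(m^{2f})$ |
| multi-spine | $\Theta(m^{2f})$ | $\Theta(m^{3f})$ |
| arbitrary, $f=1$ | $\Theta(m^2)$ | between $2^{\Omega(m/\log^4m)}$ and $2^{O(m)}$ |
| arbitrary, $f\ge2$ | $\Theta(m^{2f})$ | polynomial, of degree at least $3f$ for some target |

(I) **Exact exponents.** On single-spine presentations, the learner of [7] needs only $O(m^{2f}|G|^2)$ data (Theorem 5.1), and no learner improves the exponent of $m$ (Theorem 5.2). The exponent $3f$ is exactly right for the larger class of *multi-spine* presentations, in which nonrecursive rules may branch. A modified learner needs $O(m^{2f})$ examples at any rule rank (Theorem 4.5).

(II) **An exponential obstruction at fan-out one.** A fixed language of bracketed trees can require an example of length $2^{\Omega(m/\log^4m)}$ (Theorem 6.4). For this target, supplying the least favorable observation is about as costly as withholding the observation, up to polylogarithmic factors in the exponent (Corollary 6.5).

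(III) **No such obstruction at higher fan-out.** For $f\ge2$, every fixed target has data polynomial in $m$, with no assumption on its presentation (Theorem 6.8).

**Relation to earlier work.** Kuriyama has also proved exponential lower bounds for a fixed typing and growing targets [8], and exact costs for particular learners on finite languages [9]. The counting argument behind (II) is modeled on Pierre's theorem on the rational index [11]. Section 7 gives the details.

## 2 Preliminaries and the Target Class

### 2.1 Presentations

In a multiple context-free grammar (MCFG), each nonterminal $A$ derives a set $L_A$ of tuples of words, whose common arity is the *fan-out* of $A$. The start symbol $S$ has fan-out one. A rule $A\to\rho(B_1,\dots,B_r)$ has *rank* $r$. Its template $\rho$ is a tuple of words over the terminals and over variables for the components of the children. Each variable occurs at most once, and exactly once if the rule is *nondeleting*. An $f$-MCFL is a language generated by an MCFG whose fan-outs are at most $f$. We write $|\vec x|$ for the total length of a tuple. The size $|G|$ counts, up to a constant factor, at least the nonterminals, rules and template symbols.

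We use three facts from [12]. Every $f$-MCFL has a nondeleting grammar of fan-out at most $f$. MCFLs are closed under rational transductions. Their Parikh images are semilinear.

Call a grammar *proper* if it is nondeleting, every nonterminal is reachable and productive, and every derived tuple has positive length. If $L$ is an $f$-MCFL and $L\setminus\{\varepsilon\}\neq\emptyset$, then $L\setminus\{\varepsilon\}$ has a proper grammar of fan-out at most $f$. To obtain it, split each nonterminal according to whether the derived tuple is entirely empty, erase the entirely empty children, and trim.

**Definition 2.1 (Spines).** A *working presentation* is a proper grammar with start rules $S\to A$, terminal rules $A\to(a)$, and binary rules, where $S$ occurs only on the left of start rules. A nonterminal is *lexical* if it has only terminal rules.

The presentation is *single-spine* if every binary rule has a lexical child [7]. We call it *multi-spine* if this is required only of recursive binary rules, namely those whose left-hand side is reachable from one of their children.

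### 2.2 Observations and slices

A *context* of arity $d$ is a word over $\Sigma$ in which each of the holes $\square_1,\dots,\square_d$ also occurs once, in any order. Holes may be adjacent and may be filled with empty words. The result of filling $E$ with $\vec x$ is $E[\vec x]$. The *distribution* of $\vec x$ in $L$ is the set of contexts $E$ with $E[\vec x]\in L$.

An *observation* is a homomorphism $h:\Sigma^*\to M$ into a finite monoid. The *type* of a tuple is $h(\vec x)=(h(x_1),\dots,h(x_d))$. Throughout, $m$ is an upper bound on $|M|$.

**Definition 2.2 (The slice [7]).** A language is *$(f,h)$-tuple-substitutable* if any two tuples of arity at most $f$ that have the same type and intersecting distributions have equal distributions. The class of $f$-MCFLs with this property is $\mathcal C_{f,h}$.

### 2.3 Positive-data learning

A learner *identifies* $L$ if, on every enumeration of $L$ with pauses allowed, almost all of its hypotheses generate $L$. A finite set $T\subseteq L$ is a *characteristic sample* for $L$ if the hypothesis generates $L$ whenever the examples received come from $L$ and include $T$ (cf. [5]). Its *size* is $\|T\|=\sum_{w\in T}\max(1,|w|)$.

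The learners we construct depend only on the set of examples received. Our lower bounds do not assume this. They rest on the easy direction of Angluin's tell-tale criterion [1].

**Lemma 2.3 (Competitors).** *If a learner identifies $L'\subsetneq L$, then none of its characteristic samples for $L$ is contained in $L'$.*

*Proof.* Otherwise an enumeration of $L'$ eventually includes the sample while staying inside $L$. All later hypotheses then generate $L$. ∎

## 3 Examples

This section introduces the targets for the lower bounds and verifies that they are substitutable.

### 3.1 Block languages

Fix $f\ge1$ and $s\in\{1,2\}$, and use the letters $a_1,\dots,a_{2sf}$. The $i$th *pair* consists of $a_{2i-1}$ and $a_{2i}$. Its *color* is the element $c(i)\in\{1,\dots,s\}$ congruent to $i$ modulo $s$. For a vector $\vec n$ of $s$ positive integers, put

$$
w(\vec n)=\prod_{i=1}^{sf}a_{2i-1}^{\,n_{c(i)}}a_{2i}^{\,n_{c(i)}},
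$$

and let $L^{(s)}$ be the set of all these words.

Choose pairwise coprime integers $p_1,\dots,p_{sf}\ge2$, and let $P_c$ be the product of the $p_i$ with $c(i)=c$. For $Z\subseteq\prod_c\mathbb Z/P_c\mathbb Z$, let $L_Z$ consist of the words $w(\vec n)$ whose residue vector lies in $Z$.

**Proposition 3.1 (Presentations).** *Each nonempty $L_Z$, and in particular $L^{(s)}$, has a working presentation of fan-out at most $f$. It is single-spine if $s=1$ and multi-spine if $s=2$.*

*Proof.* For $s=1$, start from

$$
A\to(a_1a_2,\dots,a_{2f-1}a_{2f}),\qquad
A\to(a_1x^1a_2,\dots,a_{2f-1}x^fa_{2f})(A).
$$

Add copies of both rules with left-hand side $U$ and with the output components concatenated, and add $S\to U$. Each of the four rules for $A$ and $U$ contains at least two terminals. It becomes binary when one or two of them are supplied by lexical children.

For $s=2$, use nonterminals $A$ and $B$ of the above kind for the two colors. Add $U\to(x^1y^1\cdots x^fy^f)(A,B)$ and $S\to U$.

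In both cases, indexing the nonterminals by residues, restricting to $Z$ and trimming gives $L_Z$. ∎

We now define an observation. Call a word *ordered* if it belongs to $a_j^+a_{j+1}^+\cdots a_k^+$ for some $j\le k$. The value of an ordered word records $j$ and $k$. If the word contains an odd-indexed letter, its value also records the number of occurrences of the *first* such letter $a_{2i-1}$, modulo $p_i$. The empty word has a value of its own, and all remaining words share one value.

These values determine the value of a product. The endpoints decide whether the product of two ordered words is ordered. If it is, its first odd-indexed letter is also the first such letter of each factor in which it occurs, so the recorded residues can be added. We therefore obtain an observation $h$ with at most $2+(2sf)^2\max_ip_i$ values.

**Proposition 3.2 (Every residue condition is substitutable).** *For every $Z$, the language $L_Z$ belongs to $\mathcal C_{f,h}$.*

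*Proof.* Let $\vec x,\vec y$ have the same type and arity at most $f$. Suppose that

$$
E[\vec x]=w(\vec n),\qquad E[\vec y]=w(\vec n+\vec\delta),\qquad F[\vec x]=w(\vec n')
$$

lie in $L_Z$. By symmetry, it suffices to show that $F[\vec y]\in L_Z$. This word has the same type as $F[\vec x]$, so it is ordered and contains every letter. Counting letters gives $F[\vec y]=w(\vec n'+\vec\delta)$. If $\vec n'=\vec n$, we are done.

Otherwise fix a color $c$ with $n'_c\ne n_c$. Call a letter *interior* if it occurs in a component $a_j^+\cdots a_k^+$ of $\vec x$ and differs from $a_j$ and $a_k$. The component then contains the entire block of that letter, both in $E[\vec x]$ and in $F[\vec x]$. Hence no letter of color $c$ is interior.

We show that $P_b$ divides $\delta_b$ for each color $b$. Assume $\delta_b\ne0$. Each of the $2f$ letters of color $b$ occurs in $\vec x$ or in $\vec y$. Since the types agree, each occurs in both.

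*Case $b=c$.* A component of $\vec x$ contains at most two distinct letters of color $c$. If it contains two, they are its first and last letters, and they are consecutive among the letters of that color. At most $f$ components must cover $2f$ letters, so they partition these letters into consecutive twos. The only such partition is the one into pairs. Thus the components lie in the sets $a_{2i-1}^+a_{2i}^+$ with $c(i)=c$, one in each.

*Case $b\ne c$.* A component meeting two pairs of color $b$ would make a pair of color $c$ interior. Thus each of the $f$ pairs of color $b$ is met by exactly one component. For pair $i$, the first odd-indexed letter of that component is $a_{2i-1}$. Otherwise $a_{2i-2}$, which has color $c$, would be interior.

In both cases, whenever $c(i)=b$, all occurrences of $a_{2i-1}$ in $\vec x$ lie in one component, where it is the first odd-indexed letter. The same holds in the corresponding component of $\vec y$. Equality of types gives $p_i\mid\delta_b$, and hence $P_b\mid\delta_b$.

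So $\vec n'+\vec\delta$ has the same residue vector as $\vec n'$, and $F[\vec y]\in L_Z$. ∎

### 3.2 A language of trees

Let $D$ be generated by

$$
S\to\circ\;\mid\;a_0S\bar a_0\;\mid\;a_1S\bar a_1\;\mid\;\langle S\star S\rangle,
$$

and let $\Gamma$ be its eight-letter alphabet. Its words describe trees with leaves, unary nodes carrying a bit, and binary nodes. Let $L_{\rm tr}$ be the context-free language of words over $\Gamma\cup\{0,1\}$ that belong to $D$ once all $0$s and $1$s are erased.

**Proposition 3.3 (No observation is needed).** *$L_{\rm tr}\in\mathcal C_{1,h}$ for every observation $h$.*

*Proof.* Consider a stack, written as a word that ends in $\downarrow$ or $\uparrow$. The letters $0,1$ act as the identity. Every other letter acts by the following replacement of a suffix, and is undefined if that suffix is absent.

| Letter | $\circ$ | $\gamma\in\{a_0,a_1,\langle\,\}$ | $\bar a_\beta$ | $\star$ | $\rangle$ |
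|---|---|---|---|---|---|
| Old suffix | $\downarrow$ | $\downarrow$ | $a_\beta{\uparrow}$ | $\langle{\uparrow}$ | $\star{\uparrow}$ |
| New suffix | $\uparrow$ | $\gamma{\downarrow}$ | $\uparrow$ | $\star{\downarrow}$ | $\uparrow$ |

These actions are partial injections, and $L_{\rm tr}$ is the set of words taking $\downarrow$ to $\uparrow$.

Order the stack symbols by ${\downarrow}<a_0<a_1<\langle\;<\star<{\uparrow}$. Call a replacement $u\mapsto v$ *increasing* if the first symbol of $v$ exceeds that of $u$. Every replacement in the table is increasing.

If the composite of $u\mapsto v$ and $u'\mapsto v'$ is defined anywhere, then $v=zu'$ or $u'=zv$ for some $z$. The composite is $u\mapsto zv'$ in the first case and $zu\mapsto v'$ in the second. Comparing first symbols, separately for empty and nonempty $z$, shows that a composite of increasing replacements is increasing.

Thus a word that takes a stack $\sigma$ to a stack $\sigma'$ acts as the identity or as an increasing replacement. Its whole action is determined by $\sigma$ and $\sigma'$. It is the identity if they are equal, and otherwise it is found by deleting their longest common prefix.

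If $uxv,uyv\in L_{\rm tr}$, then $x$ and $y$ start from the same stack. By injectivity of the action of $v$, they also end in the same stack. So they have the same action, and hence the same distribution. ∎

## 4 The Canonical Learner and Smaller Samples

### 4.1 Anchors

Say that $\vec x$ *occurs* in a finite set $K$ if $E[\vec x]\in K$ for some context $E$.

**Definition 4.1 (Canonical hypothesis [7]).** The grammar $\widehat G(K)$ has a start symbol $\widehat S$ and a nonterminal $[\vec x]$ for each tuple of arity at most $f$ occurring in $K$. Its rules are:

1. $\widehat S\to[(w)]$ for $w\in K$;
2. $[\vec x]\to\vec x$;
3. $[\vec x]\to[\vec y]$ if $h(\vec x)=h(\vec y)$ and $E[\vec x],E[\vec y]\in K$ for some $E$;
4. $[\vec z]\to\rho([\vec x_1],\dots,[\vec x_r])$ if $\rho$ is nondeleting, $\vec z=\rho(\vec x_1,\dots,\vec x_r)$, and every $\vec x_j$ has positive length.

We use the soundness of this construction [7, Proposition 5.3]: *if $L$ is $(f,h)$-tuple-substitutable and $K\subseteq L$, then $L(\widehat G(K))\subseteq L$.*

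A language contained in $\{\varepsilon\}$ is its own characteristic sample. For any other $L\in\mathcal C_{f,h}$, let $G$ be a proper grammar of fan-out at most $f$ for $L\setminus\{\varepsilon\}$. For each nonterminal $A$, fix a context $E_A$ with $E_A[\vec x]\in L$ for all $\vec x\in L_A$. One is obtained by cutting an $A$-subtree out of a derivation. Take $E_S=\square_1$. These contexts can be chosen independently of $h$.

**Definition 4.2 (Anchors and their sample).** For $\vec p\in h(L_A)$, an *anchor* for $(A,\vec p)$ is a tuple $\omega$ of positive length with $h(\omega)=\vec p$ and $E_A[\omega]\in L$. It need not belong to $L_A$.

Choose one anchor $\omega(A,\vec p)$ for each such pair. Let $\Omega_A$ be the set chosen for $A$, so that $|\Omega_A|\le m^f$. The *anchor sample* $T$ consists of:

- the empty word, if it belongs to $L$;
- the words $E_A[\omega]$ with $\omega\in\Omega_A$;
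- the words $E_A[\rho(\omega_1,\dots,\omega_r)]$, for each rule $A\to\rho(B_1,\dots,B_r)$ and all $\omega_j\in\Omega_{B_j}$.

**Lemma 4.3 (Anchors suffice).** *$T$ is a characteristic sample for the learner $K\mapsto\widehat G(K)$.*

*Proof.* We first check that the words of the third kind lie in $L$. Choose $\vec x_j\in L_{B_j}$ of the same type as $\omega_j$. The two tuples share $E_{B_j}$, so they have equal distributions. Starting from $E_A[\rho(\vec x_1,\dots,\vec x_r)]\in L$, we may therefore replace the children by their anchors one at a time.

Now let $T\subseteq K\subseteq L$. We show by induction on derivations that $[\omega(A,h(\vec x))]$ derives each $\vec x\in L_A$. Suppose $\vec x=\rho(\vec x_1,\dots,\vec x_r)$ comes from a rule $A\to\rho(B_1,\dots,B_r)$. Put $\omega_j=\omega(B_j,h(\vec x_j))$ and $\vec z=\rho(\omega_1,\dots,\omega_r)$. Then $h(\vec z)=h(\vec x)$, and the hypothesis contains the rules

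$$
[\omega(A,h(\vec x))]\to[\vec z],\qquad [\vec z]\to\rho([\omega_1],\dots,[\omega_r]).
$$

For $r=0$ the second is a constant rule. This completes the induction.

The anchors for $S$ belong to $K$, so the start rules yield all of $L\setminus\{\varepsilon\}$. If $\varepsilon\in L$, it is generated directly. Soundness gives the opposite inclusion. ∎

For working presentations the proof uses only rules of rank at most two. It therefore also applies to the polynomial-time, rank-two version of the learner [7, Theorem 6.1].

### 4.2 Removing rule rank from the exponent

A rule of rank $r$ can contribute $m^{fr}$ words to $T$. Most of them can be inferred from the others.

**Definition 4.4 (Saturating learner).** Let $n=\|K\|$. Let $K^\dagger$ be the least superset of $K$ that is closed under the following inference, for tuples of arity at most $f$:

$$
E[\vec x],\,E[\vec y],\,F[\vec x]\in K^\dagger,\quad h(\vec x)=h(\vec y),\quad |F[\vec y]|\le n^2+n
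\quad\Longrightarrow\quad F[\vec y]\in K^\dagger .
$$

The *saturating learner* outputs $\widehat G(K^\dagger)$.

The set $K^\dagger$ is finite and computable, and it lies inside every $(f,h)$-tuple-substitutable superset of $K$. So every characteristic sample for the canonical learner is also one for the saturating learner. We make no claim about the running time of saturation.

**Theorem 4.5 (Number of examples).** *For $L\in\mathcal C_{f,h}$ and $G$ as above, the saturating learner has a characteristic sample $T_0\subseteq T$ consisting of $O(m^{2f}|G|)$ words.*

*Proof.* Keep all words of $T$ except those contributed by rules of positive rank. Fix such a rule, and write

$$
W(\omega_1,\dots,\omega_r)=E_A[\rho(\omega_1,\dots,\omega_r)].
$$

Number its children by the positions of their leftmost variables in $E_A[\rho]$. Choose a default anchor $o_j\in\Omega_{B_j}$ for each child.

Freeze the children before $j$ at their defaults. The word then has the form

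$$
W(o_1,\dots,o_{j-1},\omega_j,\dots,\omega_r)=u\,z_1y_1\,z_2y_2\cdots z_dy_d .
$$

Here $z_1,\dots,z_d$ are the components of $\omega_j$ in a fixed order. By the numbering, $u$ is constant. The tuple $\vec y=(y_1,\dots,y_d)$ depends only on $\omega_{j+1},\dots,\omega_r$ and has arity $d\le f$. Denote the word by $F_{\omega_j}[\vec y]$.

For each type that $\vec y$ can take, choose one possible value $\vec y'$ of that type. Put $F_{\omega_j}[\vec y']$ into $T_0$ for every $\omega_j\in\Omega_{B_j}$. This uses at most $m^{2f}$ words for each child of each rule.

Let $T_0\subseteq K\subseteq L$ and $n=\|K\|$. The word $W(o_1,\dots,o_r)$ lies in $T_0$, so both its length and $r$ are at most $n$. Every anchor occurs in $T_0$ and so has length at most $n$. Hence every word $W(\omega_1,\dots,\omega_r)$ has length at most $n^2+n$.

We show by downward induction on $j$ that $K^\dagger$ contains all words $W(o_1,\dots,o_{j-1},\omega_j,\dots,\omega_r)$. The case $j=r+1$ was just noted. For the step, consider $F_{\omega_j}[\vec y]$, and let $\vec y'$ represent the type of $\vec y$. By induction, $F_{o_j}[\vec y]$ and $F_{o_j}[\vec y']$ are in $K^\dagger$. Also $F_{\omega_j}[\vec y']\in T_0$. One inference gives $F_{\omega_j}[\vec y]\in K^\dagger$.

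Thus $T\subseteq K^\dagger\subseteq L$, and Lemma 4.3 applies. ∎

## 5 Data Complexity for Presentations with Spines

A *smallest tree* for $(A,\vec p)$ is a derivation tree with the fewest nodes among those deriving a tuple of type $\vec p$ from $A$. Its yield is an anchor.

Replacing a subtree by another with the same root label and type does not change the type at the root. Hence every subtree of a smallest tree is itself smallest. For the same reason, no branch repeats a nonterminal together with a type.

**Theorem 5.1 (Upper bounds).** *Let $G$ be a working presentation of fan-out at most $f$ with $L(G)\in\mathcal C_{f,h}$. The canonical learner has a characteristic sample with the following bounds.*

*(i) If $G$ is single-spine, it has $O(|\Sigma|\,m^f|G|)$ words and size $O(|\Sigma|\,m^{2f}|G|^2)$.*

*(ii) If $G$ is multi-spine, it has $O_G(m^{2f})$ words and size $O_G(m^{3f})$.*

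*Proof.* Take the yields of smallest trees as anchors.

(i) The nonlexical nodes of a smallest tree form a path, on which each rule is used at most $m^f$ times. One use contributes the terminals of its template and at most two lexical letters. Summing over the rules bounds every anchor length by $O(m^f|G|)$.

Construct $E_A$ along a shortest dependency path from $S$ to $A$, filling the other children with shortest tuples. The rules on this path are distinct, and all the other children are lexical except possibly at the last step. Thus $E_A$, and every word of $T$, has length $O(m^f|G|)$.

A lexical nonterminal has at most $|\Sigma|$ types. So each rule contributes at most $|\Sigma|m^f$ words to $T$, and each nonterminal at most $m^f$. Both bounds follow.

(ii) In a smallest tree, the nodes whose labels lie in the root's strongly connected component of the dependency graph form a path. This path has $O_G(m^f)$ nodes. Apart from lexical leaves, at most two subtrees hang from it, both at its lower end. They are smallest trees rooted in lower components. Induction over the components gives anchors of length $O_G(m^f)$. Since ranks are at most two, $T$ has $O_G(m^{2f})$ words. ∎

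**Theorem 5.2 (The exponents are optimal).** *Fix $f\ge1$ and $s\in\{1,2\}$. For every sufficiently large $m$ there is an observation $h$ with at most $m$ values such that $L^{(s)}\in\mathcal C_{f,h}$ and the following holds.*

*Suppose a learner identifies the members of $\mathcal C_{f,h}$ that have single-spine presentations (if $s=1$) or multi-spine presentations (if $s=2$) of fan-out at most $f$. Then each of its characteristic samples for $L^{(s)}$ has $\Omega_f(m^{sf})$ words and size $\Omega_f(m^{(s+1)f})$.*

*Proof.* For an integer $t\ge1$, put $p_i=1+i\,(sf)!\,t$. A prime dividing both $p_i$ and $p_j$, with $i\ne j$, would divide $(j-i)(sf)!\,t$. It would then divide $(sf)!\,t$, which is impossible. So the $p_i$ are pairwise coprime.

The observation of Section 3.1 has $O_f(t)$ values, so we may take $t=\Omega_f(m)$. Each $P_c$ is at least $t^f$.

By Propositions 3.1 and 3.2, the learner identifies each language obtained from $L^{(s)}$ by deleting one residue vector. By Lemma 2.3, a characteristic sample contains a word with each residue vector. It therefore has at least $P_1\cdots P_s\ge t^{sf}$ words.

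If the first residue is represented by $r\in\{1,\dots,P_1\}$, the corresponding word has length at least $r$. The size of the sample is thus at least $P_1\cdots P_s\cdot P_1/2\ge t^{(s+1)f}/2$. ∎

For $s=2$ this also shows that the exponent in Theorem 4.5 is optimal.

**Remark 5.3 (Varying the fan-out).** Take $s=1$ and let the $p_i$ be the first $f$ primes. Then $m$, $|\Sigma|$ and $|G|$ are polynomial in $f$, while at least $2^f$ examples are necessary. Hence no single-spine data bound is polynomial jointly in these four parameters.

## 6 Data Complexity for Arbitrary Targets

Theorem 4.5 leaves only the length of the examples to be controlled. Here fan-out one behaves differently from all higher fan-outs.

### 6.1 An exponential obstruction at fan-out one

**Proposition 6.1 (Exponential upper bound).** *For a fixed context-free language $L$ and every $h$ with $L\in\mathcal C_{1,h}$, the canonical learner has a characteristic sample of size $2^{O_L(m)}$.*

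*Proof.* In a fixed proper grammar, smallest trees have height $O(m)$ and bounded branching. So anchors have length $2^{O(m)}$, and $T$ has polynomially many words. ∎

For the lower bound, the two automaton states on either side of a subtree will jointly hold a counter with $N^2$ values. The difficulty is to copy this counter into both children of a binary node, since only one state lies between them. We let the automaton guess one digit of the counter. A wrong guess will raise the other digit in one of the children.

**Lemma 6.2 (A sparse automaton with only large trees).** *For $N\ge2$ there is a nondeterministic automaton over $\Gamma$, with one initial state, one final state, and $O(N\log N)$ states and transitions, such that:*

*(i) it accepts a word of $D$;*

*(ii) every word of $D$ that it accepts has length at least $2^{N^2-1}$.*

*Proof.* Let $\kappa$ be least with $2^\kappa\ge4N$, and put $B=2^{\kappa-1}$. The states are divided into *left* and *right* states. Each consists of one of $O(\kappa)$ control points and an integer register of absolute value at most $2B$. We call the register $x$ in left states and $y$ in right states.

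The letters $a_0,a_1,\langle$ will connect left states, and $\bar a_0,\bar a_1,\rangle$ will connect right states. The letter $\circ$ will lead from left to right, and $\star$ from right to left. A run on a word of $D$ then labels each node of its tree with the left state before its subtree and the right state after it. We read this labeling from the root downward, as the execution of a program.

*Unary nodes.* A *step* at a control point $q$ specifies, for each bit $\beta$, a next point $q'$ and partial functions $\varphi_\beta,\psi_\beta$. It is implemented by the transitions

$$
(q,x)\xrightarrow{a_\beta}(q',\varphi_\beta(x)),\qquad
(q',\psi_\beta(y))\xrightarrow{\bar a_\beta}(q,y).
$$

The two control points stay equal. A step can modify each register separately and can require a condition on either register. It can also communicate a bit, by making $\beta$ depend on one register.

For $|x|,|y|<B$, the assignment $x:=x+y$ takes $\kappa+1$ steps. First subtract $B$ from $x$. Then, for $i=0,\dots,\kappa-1$, require $\beta$ to be bit $i$ of $y+B$ and add $\beta2^i$ to $x$. The assignment $y:=y+x$ is symmetric. Subtraction is obtained by changing signs.

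*The program.* Line 1 is always entered with $0\le x,y<N$.

1. If $x=y=0$, stop. Otherwise, if $y>0$, set $y:=y-1$; if $y=0$, set $(x,y):=(x-1,N-1)$.
2. Set $x:=x-y$, and then $y:=2y+x$.
3. Choose $r\in\{0,\dots,N-1\}$ and branch. The left child enters line 4 with registers $(x,r)$. The right child enters line 5 with registers $(r,y)$.
4. Set $x:=x+y$. Require $0\le x<N$, and go to line 1.
5. Set $x:=y-x$, and then $y:=y-x$. Require $0\le x<N$, and go to line 1.

Stopping is the single $\circ$-transition from the left state $(1,0)$ to the right state $(1,0)$. The decrement is one step: bit $0$ requires $y>0$, and bit $1$ requires $y=0$ and $x>0$. Line 3 is implemented by

$$
(3,x)\xrightarrow{\langle}(4,x),\qquad
(4,r)\xrightarrow{\star}(5,r),\qquad
(5,y)\xrightarrow{\rangle}(3,y).
$$

Between assignments the registers have absolute value below $2N\le B$. There are $O(\kappa)$ control points, each with $O(N)$ transitions.

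*Counting leaves.* Give an entry to line 1 the *value* $v=Nx+y$. We claim that a complete execution from it exists, and that every complete execution from it has at least $2^v$ leaves. This is clear for $v=0$.

For $v>0$, the decrement produces $(H,J)$ with $NH+J=v-1$. Line 2 changes this into $(H-J,H+J)$. The two children return to line 1 with

$$
(H-J+r,\;r)\qquad\text{and}\qquad(H+J-r,\;r).
$$

Always choosing $r=J$ gives a complete execution.

For the lower bound, use induction on the size of the execution. If $r=J$, both children have value $v-1$, and together they have at least $2^v$ leaves. If $r\ne J$, one child has first register at least $H+1$. Its value is at least $N(H+1)\ge v$, so that child alone has at least $2^v$ leaves.

Take the left state $(1,N-1)$ as initial and the right state $(1,N-1)$ as final. The root then has value $N^2-1$. ∎

An automaton can have a transition monoid of exponential size. We avoid this by using the letters $0,1$ to write the run into the word.

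**Lemma 6.3 (Runs are recognized by a small monoid).** *Consider an automaton over $\Gamma$ with $\tau\ge1$ transitions, whose states have distinct names $\nu(q)\in\{0,1\}^\lambda$. Let $R$ consist of the encodings*

$$
\nu(q_0)\gamma_1\nu(q_1)\cdots\gamma_n\nu(q_n)\qquad(n\ge1)
$$

*of its accepting runs. Then $R$ is a union of fibers of an observation with $O(\tau^2(\lambda+1)^2)$ values.*

*Proof.* A *window* is a word $\nu(q)\gamma\nu(q')$ encoding a transition. Write an arbitrary word as $u_0\gamma_1u_1\cdots\gamma_nu_n$, with $\gamma_i\in\Gamma$ and $u_i\in\{0,1\}^*$. Call it *admissible* if:

- every factor containing at most one letter of $\Gamma$ is a factor of a window; and
- $|u_i|=\lambda$ for $0<i<n$.

The inadmissible words form an ideal. For an admissible word with $n\ge2$, the *head* $u_0\gamma_1u_1$ is a suffix of a window, and the *tail* $u_{n-1}\gamma_nu_n$ is a prefix of a window.

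Identify all inadmissible words. Also identify admissible words with $n\ge2$ whenever their heads and tails agree. When a letter is appended to such a word, the old tail determines whether the result is admissible and, if so, its new tail. The head is unchanged. Prepending is symmetric, so we have defined a congruence. It has at most

$$
1+\tau(2\lambda+2)^2+\tau^2(\lambda+1)^2
$$

classes.

Finally, $R$ consists of the admissible words with $n\ge1$ for which $u_0$ names an initial state and $u_n$ names a final state. It is therefore a union of classes. ∎

**Theorem 6.4 (Exponential data for one fixed target).** *For every sufficiently large $m$ there is an observation $h$ with at most $m$ values such that $L_{\rm tr}\in\mathcal C_{1,h}$ and the following holds. For every learner identifying $\mathcal C_{1,h}$, every characteristic sample for $L_{\rm tr}$ contains a word of length $2^{\Omega(m/\log^4m)}$.*

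*Proof.* Apply Lemma 6.3 to the automaton of Lemma 6.2, with $\tau=O(N\log N)$ and $\lambda=O(\log N)$. The resulting observation $h$ has $O(N^2\log^4N)$ values, so we can take $N^2=\Omega(m/\log^4m)$. The set $L_{\rm tr}\cap R$ is nonempty, and all its words have length at least $2^{N^2-1}$.

Put $L'=L_{\rm tr}\setminus R$. This is a proper context-free sublanguage of $L_{\rm tr}$. Suppose two words have the same type and share a context in $L'$. They have the same distribution in $L_{\rm tr}$ by Proposition 3.3. They have the same distribution in $R$ because $R$ is a union of fibers of $h$. Hence they have the same distribution in $L'$, and $L'\in\mathcal C_{1,h}$.

By Lemma 2.3, every characteristic sample for $L_{\rm tr}$ meets $R$. ∎

Let $\mathcal C_{1,\le m}$ be the union of the slices $\mathcal C_{1,h}$ over all observations with at most $m$ values. This class is identifiable by a set-driven learner that is not told $h$ [7, Theorem 7.10].

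**Corollary 6.5 (Supplied versus withheld observation).** *Among learners identifying $\mathcal C_{1,\le m}$, the least size of a characteristic sample for $L_{\rm tr}$ lies between $2^{\Omega(m/\log^4m)}$ and $2^{O(m\log m)}$.*

*Proof.* The lower bound follows from Theorem 6.4.

The kernel of an observation is determined by the right action of the letters on its image. So there are $2^{O(m\log m)}$ kernels to consider. For each, take the sample $T_h$ for $L_{\rm tr}$ from Proposition 6.1, and let $T$ be the union of these samples. If $T\subseteq L'\in\mathcal C_{1,h}$, soundness gives $L_{\rm tr}=L(\widehat G(T_h))\subseteq L'$.

Modify the learner of [7, Theorem 7.10] to output a grammar for $L_{\rm tr}$ whenever $T\subseteq K\subseteq L_{\rm tr}$. On any other target in the class, this condition eventually fails forever. The modified learner, which is tailored to $L_{\rm tr}$, thus identifies the class and has $T$ as a characteristic sample. ∎

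### 6.2 Polynomial data at higher fan-out

At arity two, substitutability allows a factor to be moved from one place in a word to another. This rules out the nesting used above.

**Lemma 6.6 (Gathering loops).** *Let $L$ be an MCFL that is $(2,g)$-tuple-substitutable for some observation $g:\Sigma^*\to M_0$. There are a deterministic finite automaton, with transitions weighted in $\{0,1\}^d$ for some $d$, and semilinear sets $Z_q\subseteq\mathbb N^d$ with the following property. A word lies in $L$ exactly when the total weight of its run lies in $Z_q$, where $q$ is the state reached.*

*Proof.* Put $\ell=|M_0|^2$. In each $X\in\Sigma^\ell$, two of the $\ell+1$ cuts give the same pair of prefix and suffix values. We can therefore fix a factorization $X=u_Xe_Xv_X$ with

$$
e_X\ne\varepsilon,\qquad g(u_Xe_X)=g(u_X),\qquad g(e_Xv_X)=g(v_X).
$$

Suppose that $X$ is a factor of a word of $L$, and drop the subscripts. The tuples $(ue,v)$ and $(u,ev)$ have the same type and share a context with adjacent holes. So their distributions are equal. Let $\approx$ be the syntactic congruence of $L$. Inserting both tuples into $\square_1e^nvzu\square_2$, with arbitrary surroundings, gives

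$$
ue^nv\;z\;uev\;\approx\;ue^{n+1}v\;z\;uv\qquad(n\ge0,\ z\in\Sigma^*).\tag{1}
$$

A state of the automaton is either a rejecting sink, or a list $X_1,\dots,X_r$ of distinct factors of $L$ of length $\ell$ together with a buffer $b$ of length less than $\ell$. There is one counter $n_X$ for each $X\in\Sigma^\ell$, and the weights record increments of these counters. We maintain the invariant that the input read so far is congruent to

$$
\Bigl(\prod_{i=1}^r u_{X_i}e_{X_i}^{\,n_{X_i}}v_{X_i}\Bigr)\,b.\tag{2}
$$

Initially the list and buffer are empty. Each input letter is appended to the buffer. When the buffer becomes a word $X$ of length $\ell$, there are three cases.

- If $X$ is not a factor of $L$, enter the sink. No continuation of the input belongs to $L$.
- If $X$ is a factor that is not yet listed, append it to the list, increment $n_X$, and empty the buffer.
- If $X$ is listed, increment $n_X$ and replace the buffer by $u_Xv_X$. Equation (1) preserves the invariant.

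Let $Z_q$ consist of the counter vectors, zero at unlisted words, for which (2) lies in $L$. For the sink it is empty. Each $Z_q$ is the Parikh image of a rational transduction of $L$, so it is semilinear. ∎

**Lemma 6.7 (Short words in regular sets).** *For $L$ as in Lemma 6.6 there is a polynomial $\pi_L$ such that, if an $n$-state nondeterministic automaton accepts a word of $L$, then it accepts one of length at most $\pi_L(n)$.*

*Proof.* Form the product with the automaton of Lemma 6.6. It has $n'=O_L(n)$ states. Take a run on an accepted word of $L$. Its weight lies in one of the finitely many linear sets $\vec b+\sum_j\mathbb N\vec c_j$ that make up the relevant $Z_q$.

Cut the run at the first visit to each state. Delete simple cycles from each piece until the piece is simple. The remaining run has length at most $(n')^2$ and visits all the original states. Any number of copies of the deleted cycles can therefore be spliced into it.

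Let $\vec w$ be the weight of the remaining run. Let $\vec v_i$ be the distinct weights of the deleted cycles, of which there are at most $(n'+1)^d$. The system

$$
\sum_i\xi_i\vec v_i-\sum_j\eta_j\vec c_j=\vec b-\vec w
$$

has a solution in nonnegative integers.

Papadimitriou [10] proved that a system of $d$ equations in $k$ unknowns, with integer data of absolute value at most $a$, has a nonnegative integer solution bounded by $k(da)^{2d+1}$ if it has one at all. Here $d$ depends only on $L$, and $k$ and $a$ are polynomial in $n$. Splicing in $\xi_i$ cycles of weight $\vec v_i$ for such a solution gives the required word. ∎

**Theorem 6.8 (Polynomial data for every fixed target).** *Let $f\ge2$, and let $L$ belong to some slice $\mathcal C_{f,g}$. There is a polynomial $Q_L$ such that, for every observation $h$ with at most $m$ values and $L\in\mathcal C_{f,h}$, the canonical learner has a characteristic sample of size at most $Q_L(m)$.*

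*Proof.* Fix $g$, a proper grammar, and the contexts $E_A$, independently of $h$. For $\vec p\in h(L_A)$, consider

$$
\{E_A[\vec x]:h(\vec x)=\vec p,\ |\vec x|>0\}.
$$

A nondeterministic automaton with $O_L(m)$ states accepts this set. It reads the fixed parts of $E_A$, computes $h$ within each hole in turn, and remembers whether some hole was nonempty.

The set meets $L$. Lemma 6.7, applied using $g$, gives an anchor for $(A,\vec p)$ of length polynomial in $m$. The anchor sample has polynomially many words, so Lemma 4.3 completes the proof. ∎

## 7 Comparison with Distributional Learning

### 7.1 Earlier bounds for finite observations

The slices, the canonical learner and the use of one representative tuple per type come from [7], which builds on Yoshinaka [13]. Theorem 5.1(i) sharpens the count made there. Theorem 6.8 needs the further point that anchors can be chosen by their contexts, without being derivable from the given nonterminals.

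The lower bound $2^{\Omega(\sqrt k)}$ of [7, Theorem 7.22] concerns a withheld observation of size at most $k$ and growing single-spine targets. Corollary 6.5 gives a nearly linear exponent for one fixed target, but within the larger class that allows arbitrary context-free presentations. By Theorem 6.4, that lower bound persists even when the observation is supplied.

In [8, Proposition 6.4], a fixed two-element typing forces exponentially long examples on a family of growing grammars. There too the argument removes the long words of one type to obtain a competitor. In Theorem 6.4 the grammar is fixed, so all the growth must come from the observation.

The costs computed in [9] are for specified reconstruction operators on finite languages, and they include a family whose cost is exponential in rule rank. The inference in Definition 4.4 is the usual substitution rule, which [9] studies as typed rectangular closure. Applying it to the complement of one child at a time is what removes the rank from the exponent in Theorem 4.5.

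### 7.2 Rational index and counting arguments

The length bounded in Lemma 6.7 is the *rational index* of Boasson, Courcelle and Nivat [2]. Pierre [11] showed that it is $\exp(\Theta(n^2/\log n))$ for generators of the context-free languages. The idea of obtaining almost $n^2$ doublings from $n$ states is due to him. His theorem does not directly give Theorem 6.4, which needs a substitutable target and a recognizing monoid of nearly quadratic size. We have therefore given a separate construction.

The device in Lemma 6.6 is a deterministic Parikh automaton in the sense of Klaedtke and Rueß [6]. The cycle decomposition in Lemma 6.7 is standard for such automata. The use of coprime periods in Theorem 5.2 is also classical. The additional work there is Proposition 3.2, which shows that every residue condition gives a competitor in the same slice.

## 8 Conclusion

The size $m$ of a supplied observation has a cost that no choice of learner removes. In the worst case, the total length of characteristic data has exponent $2f$ for single-spine targets and $3f$ for multi-spine targets. Over all targets, the number of examples has exponent $2f$. At fan-out one, a fixed target can require length $2^{m^{1-o(1)}}$. At every higher fan-out, each fixed target has polynomial data.

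Three quantitative questions remain. We have not closed the polylogarithmic gap in the exponent at fan-out one. We do not claim that the factor $|G|^2$ in Theorem 5.1 is optimal. Finally, the degree obtained in Theorem 6.8 depends on the target. It must be at least $3f$ for some targets, and we do not know whether it can always be bounded in terms of $f$ alone.
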